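# Pure Nash Equilibria Appear at Zero Reciprocity in Congestion Games with Homogeneous Resources on Dense Random Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish users who share identical resources always have a pure Nash equilibrium if their congestion relationships are symmetric, and may have none otherwise. We ask how much symmetry a large typical network needs. There are $N$ players and a fixed number $R$ of homogeneous resources. Each pair of players is joined by two opposite edges with bounded random weights, independently of the other pairs, and the two weights have correlation $\rho$. The following hold with probability tending to one. If $\rho<0$, there is no pure equilibrium. If the two weights are independent and have a density, there are $\exp(a\sqrt N+O(\ln N))$ pure equilibria, for an explicit $a>0$. If $\rho>0$ and the variance of a weight given its opposite is bounded below, there are exponentially many. We prove the last statement for every positive $\rho$ when $R=2$, and for $\rho$ below a constant depending on $R$ when $R\ge3$.

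## 1 Introduction

Many networks leave their users to divide the available resources among themselves. Wireless devices, for example, choose channels so as to avoid each other's interference. Such a system can only come to rest if there is an allocation that nobody wants to leave, that is, a pure Nash equilibrium.

Southwell, Huang and Shou [1] modeled these systems by the graphical congestion game with weighted edges (GCGWE). A weight $S_{m,n}$ gives the congestion that player $m$ imposes on player $n$ when they share a resource. For homogeneous resources, [1] proves that symmetric weights guarantee an equilibrium, while a directed triangle with two resources has none.

These results leave open how much symmetry is needed. Real interference is neither symmetric nor designed by an adversary. In the experiments of [1], small networks with *independent* weights in the two directions nearly always reached equilibrium. Those experiments used heterogeneous payoffs and few players, and the authors note that existence becomes impractical to verify in larger systems.

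We study the question in large random networks. Symmetry is measured by the *reciprocity* $\rho$, the correlation between $S_{m,n}$ and $S_{n,m}$. The random undirected and directed weighted graphs of [1] have $\rho=1$ and $\rho=0$. One might expect exact equilibria to require $\rho$ near 1, where there is almost a potential function. We show that they already appear at $\rho=0$.

For a fixed number $R$ of homogeneous resources and bounded weights, our contributions are as follows.

- Any negative reciprocity removes all pure equilibria, except with exponentially small probability (Theorem 1).
- Independent weights with a density give pure equilibria with high probability. We determine their number up to a polynomial factor (Theorem 2). This covers the random directed weighted graph of [1].
- In nondegenerate networks, positive reciprocity gives exponentially many pure equilibria with high probability. This holds for every $\rho>0$ if $R=2$, and for $0<\rho<\rho_R$ if $R\ge3$ (Theorem 3).
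- With two resources, in a family of networks containing both random weighted graphs of [1], equilibria exist with high probability if and only if $\rho\ge0$ (Corollary 4).

All these equilibria are exact: every player uses a best response.

## 2 Related Work

Congestion games originate with Rosenthal [2], and were placed on graphs in [3, 4, 1]. On directed graphs, deciding whether a pure equilibrium exists is NP-complete even with homogeneous resources [5]. For random instances, Bistritz and Leshem [6] obtain approximate equilibria in geometric interference networks. Anastos, Cooley, Kang and Kwan [7] study majority colourings of random unweighted digraphs, including two-colourings with $o(N)$ exceptional vertices.

Rinott and Scarsini [8] found that the sign of the correlation between players' payoffs governs the number of pure equilibria in random normal form games. Their payoffs are independent across states, as are the table entries in the random graphical games of [9]. Here $O(N^2)$ weights determine all $R^N$ states, so the states are strongly dependent.

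The closest work concerns fixed points of random binary neural networks, which correspond to $R=2$ with centered weights. Their *expected* number was computed for symmetric weights in [10] and for partially symmetric weights in [11, 12]. Its exponential growth rate vanishes at $\rho=0$, which suggests our threshold, but a large expectation does not imply existence. In the fully symmetric two-part case, Minzer, Sah and Sawhney [13] and Dandi, Gamarnik and Zdeborová [14] obtain partitions that are stable by a margin. Their arguments use numerical verification, and [14] allows $o(N)$ exceptions. We know of no earlier proof that exact equilibria exist with high probability in the independent or partially reciprocal networks considered here.

Several of our methods have earlier sources. Controlling a martingale through the overlap of two samples is standard for directed polymers [15]. Adding constraints one at a time to a large family of solutions comes from work on the perceptron [16, 17, 18]. We also use Lindeberg's replacement method [19] and Gaussian comparison in the manner of Slepian and Gordon [20].

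## 3 The Model

### 3.1 Game Formulation

There are $N$ players and $R\ge2$ resources, all available to every player. A **state** is a vector $x\in\{1,\dots,R\}^N$. The matrix $S$ is non-negative with zero diagonal. The **congestion level** of resource $a$ for player $n$ is
$$L_n^a(x)=\sum_{m:\,x_m=a}S_{m,n}.$$
Player $n$ receives $f_n(L_n^{x_n}(x))$, where $f_n$ is strictly decreasing. The resources are **homogeneous**, meaning that $f_n$ may depend on the player but not on the resource.

**Definition 1.** Player $n$ is **satisfied** in $x$ if $L_n^{x_n}(x)\le L_n^a(x)$ for all $a$. A state is a **pure Nash equilibrium** if everyone is satisfied. We write $Z$ for the number of pure Nash equilibria.

### 3.2 Random Networks and Reciprocity

Let $(U,U')$ be a random pair in $[0,1]^2$ with the same law as $(U',U)$. Let $U$ have mean $\mu$ and variance $\sigma^2>0$.

**Definition 2.** In the **random network** generated by $(U,U')$, the pairs $(S_{m,n},S_{n,m})$, $m<n$, are independent copies of $(U,U')$. Its **reciprocity** is $\rho=\operatorname{Cov}(U,U')/\sigma^2$.

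**Definition 3.** The network is **nondegenerate** if $\operatorname{Var}(U\mid U')\ge v_0$ almost surely, for some constant $v_0>0$.

For example, weights in $\{0,1\}$ are nondegenerate if all four outcomes for a pair are possible. The law of $(U,U')$ and the number $R$ are fixed throughout. *With high probability* means with probability tending to one as $N\to\infty$.

## 4 Results

We begin with networks that have no equilibria, and then increase the reciprocity. The appendix contains the full proofs.

### 4.1 Networks without pure Nash equilibria

**Theorem 1.** *If $\rho<0$, then for every $R\ge2$ there is $c>0$ such that $\mathbb P(Z>0)\le e^{-cN}$ for large $N$.*

*Proof Sketch:* In a given state, two players who share a resource both want the weights between them to be small. Two players on different resources both want them to be large. Negative reciprocity works against both patterns. A Gaussian change of measure shows that it pushes the equilibrium probability of each state exponentially below $R^{-N}$. See Appendix 7.3. □

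### 4.2 Networks with independent weights

Let $m_R$ be the expected maximum of $R$ independent standard normal variables.

**Theorem 2.** *Suppose that $U$ and $U'$ are independent and have a density. For every $R\ge2$ there is $C$ such that, with high probability,*
$$\Bigl|\ln Z-\frac{\mu}{\sigma}\,m_R\sqrt{RN}\Bigr|\le C\ln N .$$

*Proof Sketch:* A player does not congest itself. In a balanced state this raises its chance of being satisfied above $1/R$ by order $N^{-1/2}$, which produces the main term in $\mathbb EZ$. To pass from $\mathbb EZ$ to $Z$, we impose the players' conditions in random order. As long as many states survive, two typical survivors are nearly uncorrelated. The next condition therefore removes almost exactly its expected share. Gronwall's inequality bounds the accumulated loss. See Appendix 7.4. □

For the uniform weights of [1], $\mu/\sigma=\sqrt3$. With two resources we get $\ln Z=\sqrt{6N/\pi}+O(\ln N)$.

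### 4.3 Networks with positive reciprocity

**Theorem 3.** *For every $R\ge2$ there is $\rho_R\in(0,1]$, with $\rho_2=1$, such that the following holds. If the network is nondegenerate and $0<\rho<\rho_R$, there is $c>0$ such that $Z\ge e^{cN}$ with high probability. These equilibria can be chosen so that every deviation raises the deviator's congestion level by at least $c\sqrt N$.*

*Proof Sketch:* We count approximate equilibria by a smooth weighted sum. For Gaussian weights and small $\rho$, a second moment argument shows that this sum is exponentially large. For $R=2$ its growth rate is nondecreasing in $\rho$. The growth rate is unchanged when we return to the actual weights. Finally we resample a small fraction of the weights, preserving the law of the network. Exponentially many approximate equilibria of the old network become exact equilibria of the new one. See Appendices 7.5 and 7.6. □

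### 4.4 Summary of results

| Opposite weights | Resources | Number of pure equilibria | Reference |
|---|---|---|---|
| $\rho<0$ | any fixed $R$ | $0$ | Theorem 1 |
| independent, with a density | any fixed $R$ | $e^{\Theta(\sqrt N)}$ | Theorem 2 |
| nondegenerate, $\rho>0$ | $R=2$ | $e^{\Theta(N)}$ | Theorem 3 |
| nondegenerate, $0<\rho<\rho_R$ | fixed $R\ge3$ | $e^{\Theta(N)}$ | Theorem 3 |
| equal | any $R$ | always at least 1 | [1] |

To join the two random weighted graphs of [1], take $\rho\in[-1,1]$ and let $U$ be uniform on $[0,1]$. With probability $|\rho|$, put $U'=U$ if $\rho>0$ and $U'=1-U$ if $\rho<0$. Otherwise draw $U'$ uniformly and independently. The reciprocity is $\rho$.

**Corollary 4.** *In this family with $R=2$, the probability that a pure Nash equilibrium exists tends to 1 if $\rho\ge0$, and to 0 if $\rho<0$.*

*Proof:* We have $\operatorname{Var}(U\mid U')\ge(1-|\rho|)/12$. Apply Theorems 1–3 for $\rho<1$, and the symmetric existence theorem of [1] for $\rho=1$. □

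## 5 Modeling Wireless Networks

Suppose that links have fixed powers and choose among identical channels. The Shannon rate of a link then decreases strictly with its received interference, so the game has homogeneous resources [1]. Our random network describes a dense cell in which differences in mean path loss are neglected.

Let $S_{m,n}=T_{m,n}F_{m,n}$. The shadowing $T_{m,n}=T_{n,m}\in[t_0,1]$, with $t_0>0$, is drawn independently for each pair. The nonconstant fading $F_{m,n}\in[0,1]$ is drawn independently for each direction. This network is nondegenerate with $v_0=t_0^2\operatorname{Var}F$, and $\rho=(\mathbb EF)^2\operatorname{Var}T/\sigma^2$.

With constant shadowing and a fading density, Theorem 2 gives an equilibrium with high probability for any fixed number of channels. With two channels, Theorem 3 does so for every nonconstant shadowing law. Neither conclusion requires approximately symmetric gains.

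## 6 Conclusion

In the random networks studied here, pure equilibria first appear at zero reciprocity. We have not proved existence for $R\ge3$ and $\rho_R\le\rho<1$, because our monotonicity argument is specific to two resources. At $\rho=0$ we assume independence and a density. Our results also do not say how quickly players can find an equilibrium. These questions, and the extension to networks with geometry, are natural next steps.

## 7 Appendix

### 7.1 Notation and Cited Results

We take $N$ large. Positive constants $c,C$ may depend on $R$ and on the law of $(U,U')$, and may change between lines. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $1_a$ for a coordinate vector. Relative entropy is $D(p\|q)$, and it is at least $\operatorname{Hel}(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. At most $\prod_ip_i^{-kp_i}$ sequences of length $k$ have empirical law $p$.

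Besides textbook inequalities, we use four results. In the first two, $\Sigma_k$ is a sum of $k$ independent copies of a bounded variable with mean 0, variance 1 and third moment $\kappa_3$.

- **(T1)** [21, §19] If the variable has a density, the density of $\Sigma_k/\sqrt k$ is within $O(1/k)$ in $L^1$ of $(2\pi)^{-1/2}e^{-z^2/2}\bigl(1+\kappa_3(z^3-3z)/(6\sqrt k)\bigr)$.
- **(T2)** [22] $\Sigma_k$ can be coupled with a centered normal variable of variance $k$ at $L^2$ distance $O(1)$.
- **(T3)** [23, Theorem 6.7] Let $f$ be a function of independent variables, and let $f_i$ be its supremum over the $i$th variable. If always $\sum_i(f_i-f)^2\le v$, then $\mathbb P(f<\mathbb Ef-z)\le e^{-z^2/2v}$.
- **(T4)** [20] Let $X_{ij},Y_{ij}$ be centered Gaussian arrays. Suppose that $\mathbb E(X_{ij}-X_{i'j'})^2\le\mathbb E(Y_{ij}-Y_{i'j'})^2$ when $i=i'$, and that the reverse holds when $i\ne i'$. Then $\mathbb E\max_i\min_jX_{ij}\ge\mathbb E\max_i\min_jY_{ij}$.

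Put $J_{m,n}=(S_{m,n}-\mu)/\sigma$ for $m\ne n$, $J_{n,n}=0$, and $s=(\mu/\sigma)\sqrt{R/N}$. For a state $x$, let $N_a$ be the number of users of $a$, and let $e_a=N_a-N/R$. The **field** and **margin** of player $n$ are
$$h_n^a(x)=\sqrt{R/N}\sum_{m:\,x_m=a}J_{m,n},\qquad g_n(x)=\min_{a\ne x_n}\bigl(h_n^a-h_n^{x_n}\bigr).$$
Then
$$n\text{ is satisfied}\iff\text{coordinate }x_n\text{ of }h_n+se-s1_{x_n}\text{ is minimal}.\tag{1}$$

Let $\xi$ be standard Gaussian in $\mathbb R^R$. Put $\gamma_a(w)=\mathbb P(\arg\min(\xi+w)=a)$ and $\theta=Rm_R^2/(R-1)^2$. By symmetry,
$$\nabla\gamma_a(0)=\mathbb E[\xi;\ \arg\min\xi=a]=-\sqrt{\theta/R}\,(1_a-\mathbf 1/R).\tag{2}$$
The function $\gamma_a$ has a strictly positive derivative in each difference $w_b-w_a$. So for $w$ in a bounded set, with zero sum and with $w_a$ maximal,
$$\gamma_a(w)\le1/R-c|w|.\tag{3}$$

Fix sizes $N_a\in\{\lfloor N/R\rfloor,\lceil N/R\rceil\}$, and call states with these sizes **balanced**. They form a set $\mathcal B$ with $|\mathcal B|\ge N^{-C}R^N$.

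Let $\Pi$ be the set of non-negative $R\times R$ matrices with all row and column sums $1/R$, and let $u\in\Pi$ be the constant matrix. For $x,y\in\mathcal B$, let $\hat\pi$ be the empirical law of $(x_n,y_n)$. To each $\hat\pi$ assign an **overlap** $\pi\in\Pi$ within $O(1/N)$ of it, with $\pi=\hat\pi$ if $R\mid N$. Define
$$\Delta=\pi-u,\qquad\varepsilon(\pi)=1-\max_{\tau}\sum_a\pi_{a,\tau(a)},\qquad I(\pi)=\min\{|\Delta|^2,\sqrt{\varepsilon(\pi)}\},$$
where $\tau$ ranges over permutations.

Finally, take independent centered normal variables $\xi_{ab}$ of variance $R\pi_{ab}$. Their row sums $\xi$ and column sums $\xi'$ are standard Gaussian vectors. Let $G(\pi)\in\Pi$ be the law of $(\arg\min\xi,\arg\min\xi')$.

### 7.2 Lemmas Used in Several Proofs

**Lemma 5.** *There is $K$ such that the expected number of equilibria with $|e|>K\sqrt N$ is at most $e^{-N}$.*

*Proof:* Let $a$ and $b$ be a most and a least used resource. In equilibrium, $\sum_{n:x_n=a}(L_n^a-L_n^b)\le0$. This is a sum of at most $N^2$ bounded independent terms, one for each pair of players. Its mean is $\mu N_a(N_a-1-N_b)\ge cKN^{3/2}$. By Hoeffding's inequality the event has probability at most $e^{-cK^2N}$. Sum over the $R^N$ states. □

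**Lemma 6.** *There is $c=c(R)>0$ such that $\operatorname{Hel}(\pi,q)\ge cI(\pi)$ for all $\pi\in\Pi$ and all $q$ on the segment from $u$ to $G(\pi)$. Consequently,*
$$N\,D(\hat\pi\|q)\ge cN\,I(\pi)-C.\tag{4}$$

*Proof:* The projections of $\xi$ and $\xi'$ onto $\mathbf 1^\perp$ have cross-covariance $R\Delta$. Let $r=R\|\Delta\|\le1$. For a unit vector $f\perp\mathbf 1$, the variable $\sqrt R f_{\arg\min\xi}$ has mean 0 and variance 1. By (2), its linear Hermite component has variance $\theta$, and $\theta<1$ because the variable is bounded. Hermite components of degree $k$ of functions of the two projections have correlation at most $r^k$, and different degrees are orthogonal. Hence
$$R\|G(\pi)-u\|\le\theta r+(1-\theta)r^2,\qquad R\|\pi-q\|\ge(1-\theta)r(1-r).$$
This proves the bound near $u$. It also shows that $\pi=q\ne u$ would force $r=1$ and $G(\pi)=\pi$.

Suppose that $r=1$ and $\varepsilon(\pi)>0$. The bipartite support graph of $\pi$ is then disconnected, and some component has row and column sets $A,A'$ with $|A|=|A'|\ge2$. The support of $(\xi,\xi')$ consists of all vectors whose row and column totals agree on each component. It contains the point with $\xi=(-2,2,0,\dots,0)$ on $A$, $\xi'=0$ on $A'$, and all other coordinates $-1$. Near this point, $\arg\min\xi\in A$ and $\arg\min\xi'\notin A'$. Since $\pi$ gives that event no mass, $G(\pi)\ne\pi$.

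Next let $\varepsilon=\varepsilon(\pi)$ be small, with the identity as the best permutation. Some $a\ne b$ has $\pi_{ab}\ge\varepsilon/R^2$. The variable $(\xi_a-\xi_b)-(\xi'_a-\xi'_b)$ involves only off-diagonal cells, and has variance at least $c\varepsilon$. With probability at least $1/4$, its absolute value exceeds $c\sqrt\varepsilon$ while all off-diagonal cells lie in $[-1,1]$. Condition on such values. The diagonal cells are independent with variances near 1. With probability at least $c\sqrt\varepsilon$, they give $\xi_a-\xi_b$ and $\xi'_a-\xi'_b$ opposite signs and make all other coordinates larger. So $G(\pi)$, and hence $q$, has off-diagonal mass at least $c\sqrt\varepsilon$. The off-diagonal mass of $\pi$ is $\varepsilon$, so $\operatorname{Hel}(\pi,q)\ge c\sqrt\varepsilon$.

Continuity and compactness cover all remaining $\pi$. Inequality (4) follows because $\sqrt{\operatorname{Hel}}$ is a metric and $\operatorname{Hel}(\hat\pi,\pi)=O(1/N)$. □

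Let $J^0$ have independent standard normal entries, including the diagonal. Write $B_{\rm s}$ and $B_{\rm a}$ for the symmetric and antisymmetric parts of a matrix $B$. Set $J^\rho=\sqrt{1+\rho}\,J^0_{\rm s}+\sqrt{1-\rho}\,J^0_{\rm a}$. Off the diagonal, $J^\rho$ has the same first two moments as $J$. Fields and margins are defined for $J^\rho$ by the same formulas. Gaussian integration by parts gives
$$\frac{d}{d\rho}\mathbb Ef(J^\rho)=\sum_{m<n}\mathbb E\,\partial_{mn}\partial_{nm}f+\frac12\sum_n\mathbb E\,\partial_{nn}^2f.\tag{5}$$

**Lemma 7.** *Let $|\rho|\le1/2$, and let $X$ have at most $2R$ orthonormal columns. The law of $X^TJ^\rho$ has density*
$$C_\rho\exp\Bigl(\frac{\rho}{2(1+\rho)}|B_{\rm s}|^2-\frac{\rho}{2(1-\rho)}|B_{\rm a}|^2\Bigr),\qquad B=X^TJ^0X,$$
*with respect to the law of $X^TJ^0$. Here $c\le C_\rho\le C$.*

*Proof:* The law of $J^\rho$ is invariant under orthogonal conjugation, so take the columns of $X$ to be coordinate vectors. The entries of $X^TJ^\rho$ outside the square block are independent standard normals. Inside the block, the variances of the symmetric and antisymmetric parts are multiplied by $1+\rho$ and $1-\rho$. □

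Call a positive smooth function $\Psi$ of a matrix **$\lambda$-regular** if its partial derivatives of order $k\le3$ in any two opposite entries, or in a diagonal entry, are bounded in absolute value by $(\lambda/\sqrt N)^k\Psi$.

**Lemma 8.** *Let $\Psi$ be $\lambda$-regular with $1\le\lambda\le N^{0.1}$. Replacing $J$ by $J^\rho$ changes each of $\mathbb E\ln\Psi$ and $\ln\mathbb E\Psi$ by $O(\lambda^3\sqrt N)$. Also $\operatorname{Var}\ln\Psi(J)=O(\lambda^2N)$.*

*Proof:* Replace one pair of entries at a time, expanding around the value 0 of that pair. The terms of order at most two have equal expectations. At a value $z$, the remainder for $\ln\Psi$ is $O(\lambda^3N^{-3/2}|z|^3)$. For $\Psi$ it is at most this quantity times $e^{2\lambda|z|/\sqrt N}\Psi|_{z=0}$. Thus each pair changes either expression by $O(\lambda^3N^{-3/2})$. Each diagonal entry similarly costs $O(\lambda^2/N)$. The variance bound is the Efron–Stein inequality. □

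### 7.3 Proof of Theorem 1

By Lemma 5, it suffices to show that a state $x$ with $|e|\le K\sqrt N$ is an equilibrium with probability at most $R^{-N}e^{-cN}$. The vector $w=se$ is bounded.

Take a small $\delta>0$. Let $\chi$ be smooth and nondecreasing, equal to 0 below $-2\delta$ and to 1 above $-\delta$. Define
$$\phi_a(z)=\delta+(1-\delta)\prod_{b\ne a}\chi(z_b-z_a),\qquad\Psi=\prod_n\phi_{x_n}(h_n+w).$$
This function is $O(1)$-regular for fixed $\delta$. By (1), it equals 1 whenever $x$ is an equilibrium.

The entry $J_{m,n}$ occurs only in factor $n$. That factor is nonincreasing in the entry if $x_m=x_n$, and nondecreasing otherwise. So $\partial_{mn}\partial_{nm}\Psi\ge0$ for $m\ne n$, and (5) gives $\frac{d}{d\rho}\ln\mathbb E\Psi(J^\rho)\ge-O(1)$.

Let $0<r\le\min(|\rho|,1/2)$, and let the columns of $X$ be the normalized indicators of the classes of $x$. Lemmas 8 and 7 give
$$\mathbb P(x\text{ is an equilibrium})\le e^{o(N)}\mathbb E\Psi(J^{-r})\le e^{o(N)}\mathbb E\bigl[\Psi(J^0)\,e^{-\frac r2\operatorname{tr}B^2}\bigr].\tag{6}$$

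The constants below do not depend on $r$ or $\delta$. Under $J^0$ the factors of $\Psi$ are independent, with means $\gamma_{x_n}(w)+O(\delta)\ge c$. By (3) and Pinsker's inequality, $\frac1R\sum_a\ln(R\gamma_a(w))\le-c|w|^2$. Therefore
$$\mathbb E\Psi(J^0)\le R^{-N}e^{(C\delta-c|w|^2)N}.$$

Reweight the law of $J^0$ by $\Psi$. The columns of $X^TJ^0$ stay independent. Their densities are at most $C$ times the Gaussian density, so they are uniformly subgaussian. By (2), column $n$ has mean $-\sqrt{\theta R}(1_{x_n}-\mathbf 1/R)+O(|w|+\delta)$. Hence
$$B=-\sqrt{\theta N}\,(\mathrm{Id}-\mathbf 1\mathbf 1^T/R)+B',$$
where $B'$ has mean $O((|w|+\delta)\sqrt N)$ and subgaussian fluctuations of order 1. Also $\operatorname{tr}B^2\ge\theta N/2-C|B'|^2$. For small $r$, the right side of (6) is therefore at most
$$R^{-N}\exp\bigl(N(-r\theta/4+C\delta-(c-Cr)|w|^2+o(1))\bigr).$$
Choose $r$ with $Cr\le c$, and then $\delta$ with $C\delta\le r\theta/8$. □

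### 7.4 Proof of Theorem 2

Here the columns of $S$ are independent. Put $\Lambda=Nsm_R=(\mu/\sigma)m_R\sqrt{RN}$. For given class sizes, let $p_a$ be the probability that a user of $a$ is satisfied. For $x,y\in\mathcal B$, let $Q_{ab}$ be the probability that a player with $(x_n,y_n)=(a,b)$ is satisfied in both states. Call the pair **local** if $|\Delta|\le1/(2R^2)$.

**Lemma 9.**

(a) *If $|e|\le K\sqrt N$, then $p_a=\gamma_a(se-s1_a)+O((1+|e|)/N)$.*

(b) *For every balanced pair, $Q_{ab}=G(\pi)_{ab}+O(N^{-1/3})$.*

(c) *For a local pair, $Q_{ab}/(p_ap_b)=R^2G(\pi)_{ab}+O(|\Delta|/\sqrt N+1/N)$.*

*Proof:* Split the weights entering a player into the $R^2$ cells determined by $(x,y)$.

For (b), apply (T2) to each cell. The two vectors in (1) are then within $O(N^{-1/2})$ of $\xi,\xi'$ in $L^2$. The error exceeds $N^{-1/3}$ with probability $O(N^{-1/3})$. Two coordinates of $\xi$, or of $\xi'$, are within $2N^{-1/3}$ of each other with probability of the same order.

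For (c), every cell has linear size. Multiplying the expansions (T1) gives
$$Q_{ab}=G_{ab}(\pi,w,w')+N^{-1/2}E_{ab}(\pi,w,w')+O(1/N),$$
where $w=se-s1_a$ and $w'=se-s1_b$. Here $G_{ab}$ and $E_{ab}$ integrate the Gaussian density and its cubic correction over the event $\{\arg\min(\xi+w)=a,\ \arg\min(\xi'+w')=b\}$. This event is a translate of a fixed cone, so both functions are smooth.

The numbers $E_{ab}(u,0,0)$ are equal by symmetry and sum to zero, so they vanish. At $\pi=u$ the projections of $\xi,\xi'$ onto $\mathbf 1^\perp$ are independent, so $G_{ab}(u,w,w')=\gamma_a(w)\gamma_b(w')$. Since $w,w'=O(N^{-1/2})$,
$$Q_{ab}=\gamma_a(w)\gamma_b(w')+G(\pi)_{ab}-R^{-2}+O(|\Delta|/\sqrt N+1/N).$$
The same expansion with $R$ classes proves (a): the variances are $1+O((1+|e|)/N)$, and the cubic term vanishes at zero shift. Dividing the last display by $p_ap_b=R^{-2}+O(N^{-1/2})$, and using $G(\pi)-u=O(|\Delta|)$, proves (c). □

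**Upper bound.** Let $|e|\le K\sqrt N$ and $\bar p=\sum_ap_a$. Lemma 9(a) and (2) give $\bar p=1+sm_R+O((1+|e|)/N)$. The expected number of equilibria with these class sizes is at most
$$\bar p^{\,N}\exp\bigl(-N\,D((N_a/N)_a\,\|\,(p_a/\bar p)_a)\bigr).$$
For a largest class, (3) gives $N_a/N-p_a/\bar p\ge(c|e|-C)/\sqrt N$. By Pinsker's inequality, the expectation is at most $\exp(\Lambda+C+C|e|-c|e|^2)$. Summing over $e$ and using Lemma 5 gives $\mathbb EZ=O(e^\Lambda)$. Markov's inequality gives the upper bound.

**Lower bound, step 1: a martingale.** Order the players uniformly at random, and let $\mathcal T_t$ be the first $t$ of them. Let $\mathcal F_t$ record these players and their columns. Define
$$\omega_t(x)=\prod_{n\in\mathcal T_t}\frac{\mathbb 1\{n\text{ is satisfied in }x\}}{p_{x_n}},\qquad W_t=\frac1{|\mathcal B|}\sum_{x\in\mathcal B}\omega_t(x).$$
Then $W_t$ is a martingale with $W_0=1$. For balanced sizes, the numbers $Rp_a/\bar p-1$ are $O(N^{-1/2})$ and sum to zero. So $\prod_np_{x_n}=R^{-N}e^{\Lambda+O(1)}$, and $Z\ge N^{-C}e^\Lambda W_N$. It remains to prove that $W_N\ge N^{-C}$ with high probability.

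**Step 2: pairs of survivors.** Fix $t<N$ and $\mathcal T_t$. For a balanced pair, let $\pi^-$ and $\pi^+$ be its empirical laws on $\mathcal T_t$ and on the other players. Put
$$Y=N|\Delta|^2+(N-t)|\pi^+-u|^2 .$$
By Lemma 9, $\mathbb E\,\omega_t(x)\omega_t(y)\le e^{\mathcal E}\prod_{n\in\mathcal T_t}R^2q_{x_ny_n}$. For local pairs we take $q=G(\pi)$ and $\mathcal E=C(1+\sqrt N|\Delta|)$. For other pairs we take $q=(1-CN^{-1/3})G(\pi)+CN^{-1/3}u$ and $\mathcal E=O(N^{2/3})$.

The pairs with given $\pi^\pm$ thus contribute at most $N^Ce^{\mathcal E-\Theta}$ to $\mathbb EW_t^2$, where
$$\Theta=tD(\pi^-\|q)+(N-t)D(\pi^+\|u).$$
Joint convexity of $D$ and (4) give $\Theta\ge cNI(\pi)-C$. Also $\Theta\ge c(N-t)|\pi^+-u|^2$. There are three cases.

- For local pairs, $\Theta-\mathcal E\ge c_1Y-C$ with a constant $c_1>0$.
- For nonlocal pairs with $\varepsilon(\pi)\ge N^{-0.6}$, we have $\Theta-\mathcal E\ge cN^{0.7}$.
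- Each $x$ has at most $\exp(CN^{0.4}\ln N)$ partners with $\varepsilon(\pi)<N^{-0.6}$. For these we use $\mathbb E\,\omega_t(x)\omega_t(y)\le1/\prod_np_{y_n}\le CR^Ne^{-\Lambda}$.

There are polynomially many choices of $\pi^\pm$ and $t$. By Markov's inequality, with high probability every $t<N$ satisfies
$$\frac1{|\mathcal B|^2}\sum_{\rm local}\omega_t(x)\omega_t(y)e^{c_1Y}\le N^C,\qquad\frac1{|\mathcal B|^2}\sum_{\rm nonlocal}\omega_t(x)\omega_t(y)\le e^{-\Lambda/2}.\tag{7}$$

**Step 3: one increment.** Let $K_t=\ln N+\max(0,-\ln W_t)$. Suppose that (7) holds at time $t$ and that $K_t\le N^{1/3}$. These conditions are $\mathcal F_t$-measurable. Write $\langle\cdot\rangle$ for the average over independent $x,y$ drawn proportionally to $\omega_t$. By (7) and Jensen's inequality,
$$\langle Y\mathbb 1_{\rm local}\rangle\le CK_t,\qquad\langle\mathbb 1_{\rm nonlocal}\rangle\le e^{-\Lambda/3},\qquad\langle|\Delta|\rangle\le CN^{-1/3}.$$
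Let $\zeta_t=W_{t+1}/W_t-1$. The next player is uniform among those remaining, so
$$V_t:=\mathbb E[\zeta_t^2\mid\mathcal F_t]=\Bigl\langle\sum_{a,b}\pi^+_{ab}\Bigl(\frac{Q_{ab}}{p_ap_b}-1\Bigr)\Bigr\rangle.$$
The entries of $G(\pi)-u$ sum to zero. By Lemma 9(c), the inner sum for a local pair is therefore $O(|\pi^+-u||\Delta|+|\Delta|/\sqrt N+1/N)$. It is bounded for every pair. Hence
$$V_t\le\frac{CK_t}{\sqrt{N(N-t)}}.\tag{8}$$

We must also exclude a sudden large loss. Choose smooth functions $\phi_a:\mathbb R^R\to[0,1]$ with bounded derivatives, invariant under adding multiples of $\mathbf 1$, such that $\mathbb E\phi_a(\xi)\ge0.9/R$. Require $\phi_a$ to vanish unless coordinate $a$ is smallest by a fixed positive amount. Given the next player $n$, let $f=\langle\phi_{x_n}(h_n(x))\rangle$, viewed as a function of column $n$. Then $1+\zeta_t\ge(R-o(1))f$, and the central limit theorem gives $\mathbb Ef\ge0.8/R$.

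The vector $b(x)=\nabla\phi_{x_n}(h_n(x))$ is bounded and has zero sum. So for every value of the column,
$$|\nabla f|^2\le R\,\langle b(x)^T(\hat\pi-u)\,b(y)\rangle\le CN^{-1/3}.$$
The second partial derivatives of $f$ are $O(1/N)$, and the entries are bounded. Thus (T3) applies with $v=CN^{-1/3}$, and
$$\mathbb P(\zeta_t<-1/2\mid\mathcal F_t)\le e^{-cN^{1/3}}.\tag{9}$$

**Step 4: adding up.** For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$, and the right side is positive for all $z$. Therefore
$$\mathbb 1\{\zeta_j\ge-1/2\text{ for all }j<t\}\;W_t^{-1}\exp\Bigl(-2\sum_{j<t}V_j\Bigr)$$
is a non-negative supermartingale starting at 1. It stays below $N$ with probability at least $1-1/N$.

Assume this event and (7). By (9), we may also assume that $\zeta_t\ge-1/2$ whenever the conditions of step 3 hold. As long as $K_j\le N^{1/3}$ for all $j<t$, (8) gives
$$K_t\le2\ln N+C\sum_{j<t}\frac{K_j}{\sqrt{N(N-j)}}.$$
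Since $\sum_{j<N}(N(N-j))^{-1/2}\le2$, the discrete Gronwall inequality yields $K_t\le2e^{2C}\ln N<N^{1/3}$. By induction this holds up to $t=N$. □

### 7.5 Lemmas for the Proof of Theorem 3

Let $M=N^{0.05}$. Choose a smooth $\psi$ that vanishes on $(-\infty,0]$, with $0\le\psi''\le4$ and $|\psi'''|\le C$. Require $\psi''=4$ on $[0.1,M]$ and $\psi''=0$ beyond $M+1$. Then
$$\psi(z)\le2z_+^2,\qquad0\le\psi'(z)\le4\min(z_+,M+1),\qquad\psi(z)\ge z^2-1\text{ on }[0,M].$$
For a large constant $\beta$, define
$$H_n(x)=\sum_{a\ne x_n}\psi\bigl(\beta(h_n^{x_n}-h_n^a)\bigr),\qquad H=\sum_nH_n,\qquad\Psi=\sum_{x\in\mathcal B}e^{-H(x)}.$$
A state with non-negative margins has $H=0$. For fixed $\beta$, the function $\Psi$ is $O(M)$-regular.

For a constant $C_1=C_1(R)$ chosen below, put
$$\alpha=\frac{\theta(R-1)\rho}{2(1+\rho)},\qquad\varepsilon_0=(C_1\rho)^2.$$
Call a balanced pair **close** if $\varepsilon(\pi)\le\varepsilon_0$, and **intermediate** if $I(\pi)\ge C_1\rho$. Every other pair has $|\Delta|^2<C_1\rho$. Let $\Psi_2$ be the sum of $e^{-H(x)-H(y)}$ over intermediate pairs.

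**Lemma 10.** *There is $\rho_*=\rho_*(R)>0$ such that, for $0<\rho\le\rho_*$ and every sufficiently large fixed $\beta$:*

(a) *each state is close to at most $e^{\alpha N/2}$ states;*

(b) $\mathbb E\Psi_2(J^\rho)\le N^C$;

(c) $\mathbb E\ln\Psi(J^\rho)\ge\alpha N-o(N)$.

*Proof:* (a) The number is at most $\exp(C\varepsilon_0\ln(1/\varepsilon_0)N)$. Here $\varepsilon_0$ has order $\rho^2$, while $\alpha$ has order $\rho$.

(b) We have $e^{-H_n}\le\mathbb 1\{g_n\ge-\beta^{-1/2}\}+e^{1-\beta}$. Under $J^0$ the players are independent. For large $\beta$, each factor $e^{-H_n(x)-H_n(y)}$ has mean at most $G(\pi)_{x_ny_n}+\rho$. By (4), the pairs with a given $\hat\pi$ have total expected weight at most $C\exp(N(R^2\rho-cI(\pi)))$.

The density in Lemma 7 is bounded in $L^{1/(2\rho)}$. So if $f\in[0,1]$ depends only on the fields of two states, Hölder's inequality gives $\mathbb Ef(J^\rho)\le C(\mathbb Ef(J^0))^{1-2\rho}$. Under $J^\rho$ the total is therefore at most
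$$CR^{4\rho N}\exp\bigl((1-2\rho)N(R^2\rho-cI(\pi))\bigr).$$
For $\rho\le1/4$ and $C_1$ large, this is bounded whenever $I(\pi)\ge C_1\rho$. Sum over $\hat\pi$.

(c) First suppose $R\mid N$. Let the columns of $\Omega$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^R$. Let $X_x$ be the matrix of normalized class indicators of $x$, multiplied on the right by $\Omega$.

Under $J^0$, all margins of $x$ are non-negative with probability $R^{-N}$. Given this, $X_x^TJ^0X_x$ has mean $-\sqrt{\theta N}\,\mathrm{Id}$ by (2), and bounded variance. Let $E_x$ be the event that all margins are non-negative and that this block is within a large constant of $-\sqrt{\theta N}\,\mathrm{Id}$. Its probability under $J^0$ is at least $R^{-N}/2$. Let $Z'$ count the $x\in\mathcal B$ for which $J^\rho$ satisfies $E_x$. Lemma 7 gives
$$\mathbb EZ'\ge e^{\alpha N-O(\sqrt N)}.$$

In $\mathbb EZ'^2$, close pairs contribute at most $e^{\alpha N/2}\mathbb EZ'$ by (a), and intermediate pairs contribute at most $N^C$ by (b). Consider a remaining pair. Put $X=(X_x,X_y)$ and $\Gamma=X^TX$. The matrix $\Gamma-\mathrm{Id}$ has zero diagonal blocks and norm $O(|\Delta|)$. On $E_x\cap E_y$ we have
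$$X^TJ^0X=-\sqrt{\theta N}\,\mathrm{Id}+B'+O(1),$$
where $B'$ consists of the two off-diagonal blocks. Apply Lemma 7 to $X\Gamma^{-1/2}$. Since $\operatorname{tr}\Gamma^{-2}=2(R-1)+O(|\Delta|^2)$ and $\operatorname{tr}(\Gamma^{-2}B')=O(|\Delta||B'|)$, the block $B$ in that lemma satisfies
$$|B|^2\le2(R-1)\theta N+C\bigl(\sqrt N+N|\Delta|^2+|B'|^2\bigr).$$

Condition $J^0$ only on all margins of $x$ and $y$ being non-negative. The columns stay independent, and each is conditioned on an event of probability at least $c$. So $B'$ has subgaussian fluctuations of order 1. One of its blocks has mean
$$\sqrt{RN}\sum_{a,b}\pi_{ab}\;\mathbb E[\Omega^T\xi\mid\arg\min\xi=a,\ \arg\min\xi'=b]\;1_b^T\Omega .$$
The sum is smooth in $\pi$ near $u$. It vanishes at $u$, where the conditional mean does not depend on $b$. The other block behaves in the same way, so $B'$ has mean $O(\sqrt N|\Delta|)$. For small $\rho$, the conditional mean of $e^{C\rho|B'|^2}$ is thus at most $C'e^{C'\rho N|\Delta|^2}$.

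The conditioning event has probability $\prod_{a,b}G(\pi)_{ab}^{N\pi_{ab}}$. By (4), the pairs with overlap $\pi$ contribute at most
$$\exp\bigl(2\alpha N+O(\sqrt N)-(c-C\rho)N|\Delta|^2\bigr).$$
For small $\rho_*$ we obtain $\mathbb EZ'^2\le e^{O(\sqrt N)}(\mathbb EZ')^2$. Since $\Psi\ge Z'$, the Paley–Zygmund inequality gives
$$\mathbb P\bigl(\ln\Psi(J^\rho)\ge\alpha N-O(\sqrt N)\bigr)\ge e^{-O(\sqrt N)}.\tag{10}$$

For general $N$, count these states on the first $R\lfloor N/R\rfloor$ players, and extend them to $\mathcal B$ in a fixed way. Given that submatrix, each extension has $\mathbb EH=O(\beta^2)$, because $\psi(z)\le2z_+^2$. Markov's and Jensen's inequalities show that (10) still holds.

Finally, $\ln\Psi(J^\rho)$ is an $O(M\sqrt N)$-Lipschitz function of $J^0$. Gaussian concentration and (10) force its mean to be at least $\alpha N-O(MN^{3/4})$. □

**Lemma 11.** *If $R=2$, then $\frac{d}{d\rho}\mathbb E\ln\Psi(J^\rho)\ge-O(M^2)$.*

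*Proof:* Label the resources $\pm1$. Then $\partial_{mn}H(x)=\sqrt{2/N}\,x_mx_na_n(x)$, where $a_n(x)=\beta\psi'(\beta(h_n^{x_n}-h_n^{-x_n}))$ lies between 0 and $O(M)$. Also $\partial_{mn}\partial_{nm}H=0$ for $m\ne n$. Let $\langle\cdot\rangle$ average over independent $x,y$ drawn from the Gibbs measure $e^{-H}/\Psi$. For $m\neq n$,
$$\partial_{mn}\partial_{nm}\ln\Psi=\frac2N\bigl\langle a_m(x)a_n(x)-x_mx_ny_my_n\,a_n(x)a_m(y)\bigr\rangle\ge\frac2N\bigl(\langle a_ma_n\rangle-\langle a_m\rangle\langle a_n\rangle\bigr).$$
The sum over $m<n$ is at least $N^{-1}$ times the Gibbs variance of $\sum_na_n$, minus $O(M^2)$. The diagonal terms in (5) also total $O(M^2)$. □

### 7.6 Proof of Theorem 3

Decrease $\rho_*$ so that $2R\sqrt{C_1\rho_*}\le0.1$, and put $\rho_R=\rho_*$ for $R\ge3$. For $R=2$, define $\alpha$ and $\varepsilon_0$ using $\min(\rho,\rho_*)$ in place of $\rho$. We will choose positive constants in the order $\nu,\delta,\kappa,\eta,\beta$. The first four are small and the last is large.

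**Step 1: many approximate equilibria.** Lemmas 8, 10 and 11 show that $\Psi(J)\ge e^{0.9\alpha N}$ with high probability. For $R\ge3$, Lemmas 8 and 10(b) also give $\Psi_2(J)\le e^{\alpha N/2}$ with high probability.

Each atom of the Gibbs measure is at most $1/\Psi$, and so is the Gibbs probability that $H>N\ln R$. Draw $\lceil e^{\nu N}\rceil$ independent Gibbs samples, where $\nu\le\alpha/10$. By a union bound, with high probability:

- every sample has $H\le N\ln R$;
- no two samples are close, so all are distinct;
- if $R\ge3$, every pair of samples has $|\Delta|^2<C_1\rho$.

**Step 2: resampling.** Independently assign each pair $\{m,n\}$ to one of its two players by a fair coin. Let $\mathcal N_n$ be the set of $m$ whose pair with $n$ is assigned to $n$. For each $m\in\mathcal N_n$, with probability $\eta$, redraw $S_{m,n}$ from its conditional law given $S_{n,m}$. The new matrix $S'$ has the same law as $S$. It therefore suffices to find equilibria for $S'$.

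For $m\in\mathcal N_n$ write
$$J'_{m,n}-J_{m,n}=\eta A_{m,n}+\sqrt\eta\,\zeta_{m,n},\qquad A_{m,n}=\frac{\mathbb E[U\mid U'=S_{n,m}]-S_{m,n}}{\sigma},$$
and set the other entries of $A$ and $\zeta$ to zero. Given $S$, the coins and the samples, the variables $\zeta_{m,n}$ with $m\in\mathcal N_n$ are independent and centered. They are bounded by $C/\sqrt\eta$, and their variances lie in $[v_0/\sigma^2,1/\sigma^2]$.

For a player $n$, a sample $x$ and $a\ne x_n$, define a vector by
$$v_{x,a}(m)=\sqrt{R/N}\,\bigl(\mathbb 1\{x_m=a\}-\mathbb 1\{x_m=x_n\}\bigr)\,\mathbb 1\{m\in\mathcal N_n\}.$$
Resampling adds $v_{x,a}\cdot(\eta A_n+\sqrt\eta\,\zeta_n)$ to $h_n^a-h_n^{x_n}$, where $A_n$ and $\zeta_n$ denote columns.

Put $(b_0,c_0)=(0,\varepsilon_0)$ if $R=2$, and $(b_0,c_0)=(1,1/5)$ otherwise. Omit the factor $\mathbb 1\{m\in\mathcal N_n\}$ for a moment. By step 1, two such vectors then have squared distance at most $2b_0+o(1)$ if they belong to the same sample, and at least $2b_0+6c_0$ otherwise. The coins are independent of the samples, and keep each coordinate with probability $1/2$. Choose $\nu$ small in terms of $c_0$. By Hoeffding's inequality and a union bound, with high probability
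$$|v_{x,a}-v_{x,a'}|^2\le b_0+c_0,\qquad|v_{x,a}-v_{y,a'}|^2\ge b_0+2c_0\tag{11}$$
for all players and all distinct samples $x,y$.

**Step 3: no player needs a huge correction.** Let $d_n(x)=\max_a|v_{x,a}\cdot A_n|$. Call $x$ **tame** if $2\beta|h_n(x)|\le M$ and $d_n(x)\le M$ for all $n$. We claim that, with high probability, at least half the samples are tame. In this step only, constants may depend on $\beta$.

Given the coins, both $J$ and $A$ have bounded centered entries that are independent across pairs. The usual net argument gives $\|J\|,\|A\|=O(\sqrt N)$ except with probability $e^{-N}$.

Fix $n$, and let $J^\circ$ be $J$ with row and column $n$ set to zero. Condition on the coins and on $J^\circ$, with $\|J^\circ\|=O(\sqrt N)$. Taylor's formula gives
$$H(x;J)=H(x;J^\circ)+H_n(x;J)+\ell(x)+O(1),\qquad\ell(x)=\sum_mc_m(x)J_{n,m}.$$
The coefficients depend only on $J^\circ$, and $\sum_mc_m(x)^2\le CN^{-1}\sum_m|h_m(x;J^\circ)|^2\le C$.

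For each fixed $x$, the variables $\ell(x)$, $h_n(x)$ and $d_n(x)$ are therefore uniformly subgaussian, and $0\le H_n\le C|h_n|^2$. Let $\mathrm{bad}$ be the set of states violating the tameness conditions at $n$. Let $\langle\cdot\rangle^\circ$ be the Gibbs average for $J^\circ$. Jensen's inequality in the denominator gives
$$\langle\mathbb 1_{\rm bad}\rangle\le C\,\langle\mathbb 1_{\rm bad}e^{-\ell}\rangle^\circ\,\exp\langle\ell+H_n\rangle^\circ .$$
By Cauchy–Schwarz, the first average has expectation at most $Ce^{-cM^2}$. The second has bounded moments of every fixed order, so it exceeds $M$ with probability $O(N^{-2})$. Hence $\langle\mathbb 1_{\rm bad}\rangle\le N^{-2}$ with probability $1-O(N^{-2})$. A union bound over $n$ and Markov's inequality prove the claim.

**Step 4: the total correction is small.** Given all other columns of $S$, the entries of column $n$ are independent with variances at least $v_0$. By the Berry–Esseen theorem, $|g_n(x)|\le\kappa$ has conditional probability at most $C\kappa$. The probability that some balanced state has at least $\delta N$ such players is thus at most $(2R)^N(C\kappa)^{\delta N}$. Choose $\kappa$ so that this tends to zero.

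Every tame sample satisfies
$$\sum_n(-g_n)_+^2\le\frac{H+N}{\beta^2}\le\frac{CN}{\beta^2},\qquad\sum_nd_n^2\le C\|A\|^2\le CN.$$
Let $\bar g_n=g_n-\eta d_n$. Define the **demand** of player $n$ in $x$ by
$$k_n(x)=\begin{cases}0&\text{if }\bar g_n\ge\kappa/2,\\ \bigl\lceil(1+(-\bar g_n)_+/\sqrt\eta)^2\bigr\rceil&\text{otherwise.}\end{cases}$$
A positive demand requires $|g_n|\le\kappa$, or $g_n<-\kappa$, or $\eta d_n>\kappa/2$. Therefore
$$\sum_nk_n(x)\le CN\bigl(\delta+(\beta^{-2}+\eta^2)(\kappa^{-2}+\eta^{-1})\bigr)\le C'\delta N,$$
once $\eta$ is small and $\beta$ is large. Tameness also gives $k_n=O(N^{0.1})$.

There are at most $\exp(C\delta\ln(1/\delta)N)$ such demand vectors. For small $\delta$, some family $\mathcal A_0$ of at least $e^{0.9\nu N}$ tame samples shares a single demand vector $(k_n)$.

**Step 5: satisfying one player.** Condition on $S$, the coins and the samples. From now on, $c$ and $C$ do not depend on $\delta,\kappa,\eta,\beta$. Say that $x\in\mathcal A_0$ **passes** player $n$ if the margin of $n$ under $S'$ is at least $\sqrt\eta$. It suffices that
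$$\min_av_{x,a}\cdot\zeta_n\ge\max(1,\sqrt{k_n}).$$
Let $\mathcal A\subseteq\mathcal A_0$ be fixed, with $|\mathcal A|\ge e^{\nu N/2}$. We claim that, for $C(1+k_n)\le z\le N^{0.2}$,
$$\mathbb P(\text{fewer than }e^{-z}|\mathcal A|\text{ members of }\mathcal A\text{ pass }n)\le2e^{-cz}.\tag{12}$$

Take any $\lfloor e^z/2\rfloor$ members of $\mathcal A$, and let $F=\max_x\min_av_{x,a}\cdot\zeta_n$ over these members. The smooth function
$$z^{-1}\ln\sum_x\Bigl(\sum_ae^{-z\,v_{x,a}\cdot\zeta_n}\Bigr)^{-1}$$
is within $C$ of $F$, and has third partial derivatives $O(z^2N^{-3/2})$. Replacing the entries of $\zeta_n$ one at a time by normal variables of the same variances therefore changes $\mathbb EF$ by at most $C+O(z^2/\sqrt{\eta N})=C+o(1)$.

Split each normal variable into one of variance $v_0/\sigma^2$ and an independent remainder. If the maximizing $x$ is chosen using only the first parts, the remainders cost at most $C$ in expectation. For the first parts, rescaled to unit variance, (11) lets us apply (T4) with
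$$Y_{xj}=\sqrt{c_0/2}\;\xi_x+\sqrt{(b_0+c_0)/2}\;\xi'_j .$$
Here $\xi_x,\xi'_j$ are independent standard normals, and $j$ indexes the $R-1$ alternative resources. It follows that $\mathbb EF\ge c\sqrt z-C$.

The Doob martingale of $F$ has increments at most $C/\sqrt{\eta N}$ and total conditional variance at most $C$. Freedman's inequality gives $\mathbb P(F<\max(1,\sqrt{k_n}))\le e^{-cz}$ in the stated range of $z$.

Now choose the $\lfloor e^z/2\rfloor$ members uniformly at random. On the event in (12), none of them passes with probability at least $1/2$. This proves (12).

If $k_n=0$, Chebyshev's inequality shows in addition that each state fails with probability at most $C\eta/\kappa^2$. We take $\eta$ small enough that this is at most $\delta^2$. Then, with probability at least $1-\delta$, at most a $\delta$ fraction of $\mathcal A$ fails.

**Step 6: satisfying all players.** Let $\mathcal A_n$ be the members of $\mathcal A_{n-1}$ that pass player $n$. The column $\zeta_n$ is independent of $\mathcal A_{n-1}$. If $|\mathcal A_{n-1}|\ge e^{\nu N/2}$, define the loss
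$$\ell_n=\min\bigl\{\ln(|\mathcal A_{n-1}|/|\mathcal A_n|),\,N^{0.2}\bigr\},$$
and otherwise put $\ell_n=0$. By (12), with high probability the truncation at $N^{0.2}$ never takes effect.

If $k_n\ge1$, (12) bounds the conditional mean of $\ell_n$ by $Ck_n$. If $k_n=0$, its conditional second moment is at most $C$, and $\ell_n\le2\delta$ with probability at least $1-\delta$. Its conditional mean is then at most $C\sqrt\delta$. By step 4, the conditional means sum to at most $C\sqrt\delta N$, which is below $0.1\nu N$ for small $\delta$. Azuma's inequality gives $\sum_n\ell_n\le0.2\nu N$ with high probability. By induction on $n$, we conclude that $|\mathcal A_N|\ge e^{0.7\nu N}$.

In every state of $\mathcal A_N$, every player has margin at least $\sqrt\eta$ under $S'$. Any deviation therefore raises its congestion level by at least $\sigma\sqrt{\eta N/R}-O(1)$. These states are the required equilibria. □
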